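# The Exact Trade-off Between Triggering Rate and Security in Event-Triggered Dynamic Watermarking of Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered communication saves transmissions, and dynamic watermarking exposes false measurements. This paper determines how far the two can be combined for a linear Gaussian plant whose sensor may falsify both the contents and the times of its packets. The rate counts packets of unrestricted size, distortion is measured in the Kalman innovations, and the guarantees are asymptotic. Firstly, the least distortion that any trigger, watermark, controller and detector can certify at rate $\rho$ is shown to equal the value of an attack-free estimation problem. Secondly, this distortion vanishes if and only if $\rho\mu\ge1$, where $\mu$ is the smallest left minimal index of the input-to-innovation transfer matrix. If $1\le\mu<\infty$ has multiplicity $m$, its exact order below that rate is $(1-\rho\mu)^{1+2/m}$, whereas time-triggered and self-triggered schemes cannot certify less than $1-\rho\mu$. Thirdly, under the send-on-delta rule, zero attack power can be enforced for every stable right-invertible plant. It cannot be enforced, for any positive threshold or any watermark, if the plant is not right-invertible, its state matrix is invertible and the loop is mean-square bounded. Finally, the results are applied to an inverted pendulum.

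## I. Introduction

Networked control systems (NCSs) place two demands on a wireless sensor. It should transmit rarely, to save energy, and its reports should be checkable, because it may be compromised.

Dynamic watermarking addresses the second demand. The controller adds a private random signal to the input and looks for its effect in the reports. Mo and Sinopoli [1] introduced the idea against replay attacks. Satchidanandan and Kumar [2] proved that it forces arbitrary undetected sensor attacks to have zero power, for single-input single-output plants and for fully observed plants with a full-rank input matrix. General plants were treated for a class of generalized replay attacks in [3], finite-sample tests were given in [4], and dropped control inputs were studied in [5]. In all of these works the sensor reports every sample.

Event-triggered communication addresses the first demand. It can outperform periodic sampling because silence is itself informative [6], [7]. Du, Zhang, Li, Fei and Zhou [8] combined the two techniques in an event-triggered dynamic watermarking (ETDW) scheme. They use the send-on-delta rule and a watermark shared by sensor and controller. Against generalized replay attacks that leave the triggering times intact, they bound the undetected attack power by a positive constant. Later work such as [9] also treats a structured class of attacks.

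Three questions remain:

1. What security is necessarily lost when the sensor is allowed to be silent?
2. Which triggers lose the least, and can they be enforced when the attacker chooses the triggering times?
3. Can the zero-power guarantee be recovered under the send-on-delta rule?

**Table I. Guarantees of dynamic watermarking.**

| Work | Communication | Attacks | Result |
|---|---|---|---|
| [2] | every sample | arbitrary | zero power, special plants |
| [3] | every sample | generalized replay | zero power |
| [8] | send-on-delta | generalized replay, timing intact | bounded power |
| This paper | any trigger | arbitrary contents and timing | optimal distortion at every rate |

This paper answers these questions for linear Gaussian plants. As in [2], the attacker is the sensor itself, which is stronger than the network attacker of [8]. The contributions are as follows.

1. An undetectable attack is constructed against every scheme. Silence gives the sensor time to rewrite the samples it has withheld (Theorem 1).
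2. A matching ETDW scheme is designed, which verifies the triggering times as well as the data (Theorem 2). This gives the exact trade-off between packet rate and certified innovation distortion, with its threshold and critical exponent (Theorem 3).
3. For stable plants with invertible state matrix and a mean-square bounded loop, send-on-delta can be secured if and only if the plant is right-invertible (Theorem 4).

Several tools are classical: parity relations [10], their description by minimal polynomial bases [11], [12], Gibbs resampling [13] and deconvolution kernels [14]. Undetectability is the strict stealthiness of [15], where right-invertibility arises for actuator attacks. The use of the part of the watermark that the sensor cannot estimate comes from [2].

Section II formulates the problem and gives the limitation. Section III presents the scheme and the trade-off. Section IV gives examples, and Section V concludes. All proofs are in the appendices.

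*Notation.* Intervals are sets of integers. For sequences, $\langle a,b\rangle=\sum_k a^T(k)b(k)$. We write $\gamma^k=(\gamma(1),\dots,\gamma(k))$, $a_+=\max(a,0)$ and $\iota=\sqrt{-1}$. All maps are Borel, and filters start from rest.

## II. Problem Formulation

### A. Event-Triggered NCSs with a Compromised Sensor

*1) Plant.* For $k\ge1$,
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k)\in\mathbb R^{n_y}.$$
The noises are independent, white and Gaussian, with covariances $\mathcal E_w\ge0$ and $\mathcal E_v>0$. The pair $(A,C)$ is detectable and $(A,\mathcal E_w^{1/2})$ is stabilizable. The state $x(1)\sim\mathcal N(0,P)$ is independent of the noises, where $P$ is the steady-state Kalman prediction covariance.

Put $\Sigma=CPC^T+\mathcal E_v$, $K=APC^T\Sigma^{-1}$ and $F=A-KC$, which is Schur. Let $G(z)=C(zI-A)^{-1}B$ and
$$H(z)=\Sigma^{-1/2}\big(I-C(zI-F)^{-1}K\big),\qquad T(z)=H(z)G(z)=\Sigma^{-1/2}C(zI-F)^{-1}B.$$
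Write $T(z)=\sum_{l\ge1}T_lz^{-l}$. Both filters are stable, and $H$ has a causal inverse. Whatever the input, the normalized innovation
$$\nu=Hy-Tu \tag{1}$$
depends only on $(x(1),w,v)$ and is i.i.d. $\mathcal N(0,I)$.

*2) Schemes.* The sensor and the controller hold random seeds $\omega=(\omega_s,\omega_c)$, independent of $(x(1),w,v)$. The two seeds may be dependent, so shared keys are allowed.

At time $k$, the sensor chooses $\gamma(k)\in\{0,1\}$ and, if $\gamma(k)=1$, sends a real vector of any length. It uses $y(1),\dots,y(k)$, its seed and earlier messages from the controller.

The controller then uses its seed and everything received. It chooses $u(k)$, a message to the sensor, whether to raise an alarm (the event $\Xi_k$), and a reconstruction $\hat y_k$ of $y$ on $[1,k]$.

A scheme has *rate at most* $\rho$ if $\limsup_i i^{-1}\mathbb E\sum_{k\le i}\gamma(k)\le\rho$ under no attack. It is *blind* if $\gamma(k)$ is computed without the samples taken since the last packet. Periodic, random, polled and self-triggered schedules are blind.

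*3) Attacks.* An attack replaces the sensor's maps by arbitrary causal maps of the same data and of an independent seed. The attacker knows the model and the scheme. It has no other observations and no access to the actuator. The distortion at time $i$ is
$$\Delta_i=\frac1i\sum_{k=1}^i\big\|\big(H(\hat y_i-y)\big)(k)\big\|^2 .$$

**Definition 1.** A scheme *certifies* $D$ if

- (a) under no attack, $\mathbb P(\limsup_i\Xi_i)=0$;
- (b) under every attack, including none, and for every $\epsilon>0$,
$$\mathbb P\big(\limsup_i\,(\neg\Xi_i\cap\{\Delta_i>D+\epsilon\})\big)=0 .$$

Let $D^*(\rho)$ be the infimum of the values certified by schemes of rate at most $\rho$.

*Remark 1.* These are the requirements of finitely many false alarms and finitely many missed detections used in [8]. A trusted sensor could achieve zero distortion at any positive rate by sending batches, so $D^*$ is entirely the cost of distrust. Distortion is measured in the innovations, as in [2]. If $A$ is Schur, $\Delta_i$ is equivalent to the mean squared output error up to constant factors. Otherwise it need not bound that error.

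### B. Parity Sequences and Auditable Triggers

A finitely supported sequence $n$ in $\mathbb R^{n_y}$ is a *parity sequence* if $n(z)^TT(z)=0$, where $n(z)=\sum_kn(k)z^k$. Then $\langle n,Tu\rangle=0$ for every input. Hence the sensor can compute $\langle n,\nu\rangle=\langle n,Hy\rangle$, and no watermark affects this number. Let $\mathcal P_I$ be the space of parity sequences supported in an interval $I$.

The rational kernel of $T^T$ has dimension $p=n_y-\operatorname{rank}G$. The plant is right-invertible exactly when $p=0$. By [11], this kernel has a polynomial basis $N(z)=[N_1\cdots N_p]$ that has full column rank at every $z\in\mathbb C$ and whose leading column coefficients are linearly independent. The column degrees $\mu_1\le\dots\le\mu_p$ are the *left minimal indices* of $T$.

Put $\mu=\mu_1$, with $\mu=\infty$ if $p=0$. Let $m$ be the number of indices equal to $\mu$, and let
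$$\kappa(\rho)=\sum_{j=1}^p(1-\rho\mu_j)_+ .$$
Let $N_{j,t}$ be the sequence $N_j$ shifted to the interval $[t,t+\mu_j]$.

**Lemma 1.** There are finitely supported sequences $M_j^-$ on $(-\infty,0]$ and $M_j^+$ on $[\mu_j,\infty)$ whose shifts by $t$ satisfy
$$\langle M^\pm_{j,t},N_{j',t'}\rangle=\mathbf 1\{j=j',\ t=t'\}.$$
The $N_{j,t}$ with $[t,t+\mu_j]\subset I$ form a basis of $\mathcal P_I$. Thus $\dim\mathcal P_I=\sum_j(|I|-\mu_j)_+$.

*Proof.* See Appendix A. ∎

A history $\gamma^{k-1}$ cuts $[1,k]$ into *runs*. A run starts at time $1$ or just after a packet, and ends at the next packet time or at $k$. Let $\mathcal V_k$ be the orthogonal sum of the spaces $\mathcal P_I$ over these runs. Let $\Pi_k$ restrict a sequence to $[1,k]$ and project it onto $\mathcal V_k^\perp$. Both depend on $\gamma^{k-1}$.

**Definition 2.** An *auditable trigger* $f$ of horizon $L$ is a deterministic rule
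$$\gamma(k)=f_k(\gamma^{k-1},\Pi_k\nu)\quad(k<L),\qquad\gamma(L)=1 .$$
For standard Gaussian $\nu$ on $[1,L]$, its rate and error are
$$\rho(f)=\frac1L\,\mathbb E\sum_{k\le L}\gamma(k),\qquad D(f)=\frac1L\,\mathbb E\big\|\nu-\mathbb E[\nu\mid\gamma^L,\Pi_L\nu]\big\|^2 .$$
Taking the infimum over all horizons, define
$$D^\circ(\rho)=\inf\{D(f):\rho(f)\le\rho\}. \tag{2}$$

Problem (2) contains no attacker, watermark, controller or detector. It is also approximated at a known rate by finite horizons. For $\rho\ge1/L$, let $D_L(\rho)$ be the same infimum over convex combinations of the pairs $(\rho(f),D(f))$ of horizon $L$.

**Lemma 2.** The function $D^\circ$ is nonincreasing, convex and continuous on $(0,\infty)$. For $\rho\ge1/L$,
$$D_L(\rho+1/L)\le D^\circ(\rho)\le D_L(\rho).$$

*Proof.* See Appendix A. ∎

### C. A Limitation of Every Event-Triggered Scheme

The *redraw attack* maintains a fictitious output record $y^{(k)}$ on $[1,k]$. At time $k$, let $\tau<k$ be the last packet time, or $0$ if there is none, and let $I=(\tau,k]$. The attacker takes three steps.

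1. It extends the previous record by one sample, so that $H(y^{(k)}-y)$ vanishes at time $k$.
2. It computes the orthogonal projection $\xi$ of $Hy^{(k)}$ onto $\mathcal P_I$. Let $S$ be the set of $\xi'\in\mathcal P_I$ for which the honest sensor, run on $y^{(k)}+H^{-1}(\xi'-\xi)$, would have been silent on $(\tau,k-1]$. It draws independent standard Gaussian vectors in $\mathcal P_I$ until one, $\xi'$, lies in $S$. It then adds $H^{-1}(\xi'-\xi)$ to the record.
3. It does what the honest sensor would do at time $k$ with the new record.

The attack needs no knowledge of the input or of the controller. Call the packets, silences, messages, inputs, alarms and reconstructions the *transcript*.

**Theorem 1.** For every scheme, the seeds $\omega$ and the transcript have the same joint law under the redraw attack as under no attack. If a scheme of rate at most $\rho$ certifies $D$, then $D\ge D^\circ(\rho)$. If the scheme is also blind, then $D\ge\kappa(\rho)$.

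*Proof.* See Appendix B. ∎

## III. Optimal Event-Triggered Dynamic Watermarking

### A. Design and Security Property of the ETDW Scheme

Fix an auditable trigger $f$ of horizon $L$ and a number $\sigma>0$. Fix also an estimator $\Phi(\gamma^L,\cdot)$ that is continuous with at most linear growth.

*1) Watermark and trigger.* The controller applies
$$u(k)=u_c(k)+d(k). \tag{3}$$
Here $d$ is private and i.i.d. $\mathcal N(0,\sigma^2I)$, and $u_c$ is any causal function of the packets and their times. The sensor therefore knows $u_c$ and can compute
$$s=Hy-Tu_c=\nu+Td .$$
In each block of $L$ samples, it applies $f$ with $s$ in place of $\nu$. Each packet carries the samples of $s$ taken since the previous packet.

*2) Estimator.* From the reported sequence $s_a$, the controller forms the residual $r=s_a-Td$. It sets $\hat\nu=\Phi(\gamma,\Pi_Lr)$ on each completed block, and $\hat\nu=0$ on the unfinished one. Its reconstruction is $\hat y_i=H^{-1}(\hat\nu+Tu)$.

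*3) Test.* Let $Q_0$ be the attack-free law of the two-sided sequence $(\gamma,r,d)$. That is, $\nu$ and $d$ are two-sided i.i.d., $r=\nu$, and $\gamma=f(\nu+Td)$ in each block.

At time $i$, put $i'=L\lfloor i/L\rfloor$ and pad the record of $(\gamma,r,d)$ on $[1,i']$ with zeros. Let $\hat Q_i$ be the empirical law of its shifts by $0,L,\dots,i'-L$. An alarm is raised if
$$\operatorname{dist}(\hat Q_i,Q_0)+\Big|\frac1{i'}\sum_{k\le i'}\|r(k)\|^2-n_y\Big|>\vartheta_i . \tag{4}$$
Here $\operatorname{dist}$ metrizes weak convergence for the product topology. A packet of the wrong length, or a missing packet at the end of a block, causes a permanent alarm.

**Theorem 2.** There are deterministic thresholds $\vartheta_i\to0$ for which this scheme certifies its own attack-free distortion,
$$\frac1L\,\mathbb E_{Q_0}\big\|r|_{[1,L]}-\Phi(\gamma^L,\Pi_Lr)\big\|^2 . \tag{5}$$
Its rate is $L^{-1}\mathbb E_{Q_0}\sum_{k=1}^L\gamma(k)$.

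*Proof.* See Appendix C. ∎

*Remark 2.* The proof shows that a sensor passing (4) must obey the trigger in every limit of its empirical laws. A silence thus becomes a binding commitment about data that have not yet been sent. No shared key and no message to the sensor is needed.

### B. The Trade-off Between Triggering Rate and Security

**Theorem 3.** For every plant of Section II-A and every $\rho\in(0,1]$,
$$\boxed{D^*(\rho)=D^\circ(\rho).}$$
This value is approached by the schemes of Section III-A with arbitrarily small $\sigma$. Moreover:

- (i) The infimum over blind schemes is exactly $\kappa(\rho)$.
- (ii) $D^*(\rho)=0$ if and only if $\rho\mu\ge1$, and zero is then attained. As $\rho\to0$, $D^*(\rho)\to p$.
- (iii) If $1\le\mu<\infty$, there is a constant $c$, depending only on the plant, such that for all $\rho<1/\mu$,
$$\tfrac1{81}(1-\rho\mu)^{1+2/m}\le D^*(\rho)\le c\,(1-\rho\mu)^{1+2/m}. \tag{6}$$

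*Proof.* See Appendix D. ∎

*Remark 3.* Event triggering cannot lower the critical rate $1/\mu$. However, $\kappa(\rho)\ge m(1-\rho\mu)$. So as $\rho$ rises to $1/\mu$, event triggering beats every blind schedule, including secret random polling, by an unbounded factor.

### C. Security of the Send-on-Delta Rule

Under the send-on-delta rule of [8], a packet contains only $y(k)$, and $\bar y$ holds the last value sent. We take $\gamma(1)=1$. For $k>1$, $\gamma(k)=1$ exactly when $\|y(k)-\bar y(k-1)\|^2>\delta$.

Let $\bar y_a$ be the held signal that the controller actually receives. Define the attack power
$$\mathcal A(i)=\frac1i\sum_{k=1}^i\Big(\|\bar y_a(k)-y(k)\|^2-(1-\gamma(k))\delta\Big)_+ .$$
It is zero under no attack, and it counts both false values and false silences. A test *enforces zero attack power* if Definition 1 holds with $D=0$ and with $\mathcal A(i)$ in place of $\Delta_i$.

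**Theorem 4.** Let $\delta>0$.

- (i) Suppose that $G$ is right-invertible and $A$ is Schur. Then for every controller (3), with any $\sigma>0$, some test enforces zero attack power.
- (ii) Suppose that $G$ is not right-invertible and $A$ is invertible. Take any controller, with any watermark, such that $\sup_k\mathbb E\|x(k)\|^2<\infty$ under no attack. Then no test enforces zero attack power.

*Proof.* See Appendix E. ∎

*Remark 4.* The state matrix of a sampled continuous-time plant is invertible. Part (ii) therefore covers every such plant with more outputs than inputs.

## IV. Examples

### A. Two Delayed Sensors

Let $y_1(k)=u(k-1)+v_1(k)$ and $y_2(k)=u(k-2)+v_2(k)$, with $\mathcal E_v=I$. Then $H=I$ and $\mu=m=1$. The parity quantity is $y_1(k)-y_2(k+1)$.

A packet at time $k$ fixes $y_1(k)$ before $y_2(k+1)$ is known. After a blind silence, the sensor can redraw their difference freely. Hence $\kappa(\rho)=1-\rho$.

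Suppose instead that the sensor may skip one transmission only when $|s_1(k)|\le a$. Silences then have frequency of order $a$, and each leaves a squared error of order $a^2$. The certified distortion falls to order $(1-\rho)^3$, which is optimal by (6).

### B. Networked Inverted Pendulum

The pendulum model of [8] has one input and two outputs, so $p=1$. Its state matrix is invertible. By Theorem 4(ii), send-on-delta cannot be secured against a compromised sensor in any mean-square bounded loop.

The cart and angle subsystems have separate Kalman filters, so $T=(b_1/f_1,\ b_2/f_2)^T$. Here $b_1$ is a nonzero constant and $b_2$ has degree one. The quadratics $f_1$ and $f_2$ have roots near $0.83\pm0.15\iota$ and $0.91\pm0.07\iota$. The parity vector $(b_2f_1,-b_1f_2)^T$ therefore has coprime entries, and $\mu=3$.

Thus one three-sample packet every three steps certifies zero innovation distortion, and no smaller rate does. For comparison, [8] reports a triggering rate of about 41%, with one sample per packet. Below rate $1/3$, the optimal distortion has order $(1-3\rho)^3$.

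## V. Conclusion

Silence lets a compromised sensor redraw every parity component that fits inside a run. A watermark can enforce any deterministic trigger that ignores those components. Together these facts give the exact trade-off between packet rate and certified innovation distortion for linear Gaussian plants. The tests here come with no bound on detection delay. Such bounds, and packets of bounded size, are natural next problems.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* A polynomial matrix with full column rank at every complex point has a polynomial left inverse, by its Smith form. Apply this to $N(z)$ and to $N(1/z)\operatorname{diag}(z^{\mu_j})$. We obtain polynomial matrices $M$ and $\tilde M$ with
$$M(z)N(z)=I,\qquad\operatorname{diag}(z^{-\mu_j})\,\tilde M(1/z)\,N(z)=I .$$
Let $b=\sum c_{j,t}N_{j,t}$. The first identity recovers $c_{j,t}$ from finitely many samples $b(k)$ with $k\le t$. The second recovers it from finitely many samples with $k\ge t+\mu_j$. This defines $M_j^\pm$.

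Every parity sequence $n$ equals $N(z)c(z)$ with $c=Mn$, so it is a finite combination of the $N_{j,t}$. If $n$ is supported in $I$, the two formulas give $c_{j,t}=0$ unless $[t,t+\mu_j]\subset I$. ∎

*Lemma 2.* A concatenation of auditable triggers is auditable. Its packet counts and total errors add, because the blocks are independent. So the bounded nonincreasing function $D^\circ$ is midpoint convex, hence convex and continuous. This also gives $D^\circ\le D_L$.

For the other bound, take $f$ with $\rho(f)\le\rho$ and repeat it until its horizon is a multiple of $L$. Cut the horizon into windows of length $L$. Fix one window and condition on $\nu$ outside it.

Every run of the window is contained in a run of $f$. So $f$ induces an auditable trigger on the window, once a packet is added at its end. The data of this induced trigger determine all later decisions of $f$ and the final projection of $\nu$. The error of $f$ on the window is therefore at least that of the induced trigger. Averaging over the conditioning and the windows, Jensen's inequality gives $D(f)\ge D_L(\rho+1/L)$. ∎

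## Appendix B. Proof of Theorem 1

By (1), the attack-free transcript up to time $k$ is a function $\mathcal T_k(\nu,\omega)$ of the first $k$ innovations and the seeds. Under the attack, put $\nu^{(k)}=Hy^{(k)}-Tu$ on $[1,k]$.

**Step 1: Undetectability.** We prove by induction that $\nu^{(k)}$ is standard Gaussian and independent of $\omega$, and that the actual transcript is $\mathcal T_k(\nu^{(k)},\omega)$.

The first step of the attack appends the fresh variable $\nu(k)$ to $\nu^{(k-1)}$. The extended record is standard Gaussian and independent of $\omega$. Write it as $\nu_\perp+\xi$, with $\xi\in\mathcal P_I$ and $\nu_\perp\perp\mathcal P_I$. This is the same $\xi$ that the attacker computes, since $Tu\perp\mathcal P_I$.

Fix $\tau$. The transcript up to $\tau$ is determined by $(\nu_\perp,\omega)$. So are the controller's actions during a subsequent silence, and hence so is $S$. The event that the last packet before $k$ is at $\tau$ equals
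$$\{\gamma(\tau)=1\}\cap\{\xi\in S(\nu_\perp,\omega)\},$$
with the convention $\gamma(0)=1$.

On this event $S$ has positive Gaussian measure almost surely. Given the event and $(\nu_\perp,\omega)$, the law of $\xi$ is the standard Gaussian conditioned on $S$. This is also the law of $\xi'$. The redraw therefore preserves the joint law of the record and $\omega$, and it leaves $\mathcal T_{k-1}$ unchanged. The third step of the attack completes the induction.

**Step 2: The attacked scheme is auditable.** Let $U$ collect all of the attacker's candidate Gaussian vectors. We claim that $\nu^{(k)}$ is a function of $(\gamma^{k-1},\Pi_k\nu,\omega,U)$.

On $[1,\tau]$ it equals $\nu^{(\tau)}$. Induction applies there, because $\Pi_\tau\nu$ is a restriction of $\Pi_k\nu$. On $I$, every redraw so far lies in $\mathcal P_I$, so $\nu_\perp$ agrees with $\Pi_k\nu$. Finally, $\xi'$ is determined by $S(\nu_\perp,\omega)$ and $U$. This proves the claim.

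Fix $(\omega,U)$ and a horizon $i$, and force a packet at time $i$. By the claim, the resulting rule is an auditable trigger $f^{\omega,U}$. Moreover, $\hat\nu=H\hat y_i-Tu$ is a function of $(\gamma^{i-1},\Pi_i\nu)$. By Step 1, $\mathbb E\rho(f^{\omega,U})\le\rho+o(1)$.

**Step 3: The lower bound.** By Step 1 and Definition 1(a), the attack raises finitely many alarms almost surely. Definition 1(b) then gives $\limsup_i i^{-1}\|\hat\nu-\nu\|^2\le D$ almost surely.

Let $\hat\nu'$ be the projection of $\hat\nu$ onto the ball of radius $\sqrt{2n_yi}$. With probability tending to one, $\nu$ lies in this ball, and the projection does not increase the error. The variables $i^{-1}\|\hat\nu'-\nu\|^2$ are uniformly integrable. Since $\nu$ is independent of $(\omega,U)$,
$$D\ge\limsup_i\frac1i\,\mathbb E\|\hat\nu'-\nu\|^2\ge\limsup_i\mathbb E\,D(f^{\omega,U})\ge D^\circ(\rho).$$
The last step uses Jensen's inequality and Lemma 2.

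If the scheme is blind, each decision of $f=f^{\omega,U}$ depends on $\nu$ only through $\Pi_\tau\nu$ at the last packet time. Each event $\{\gamma^i=g\}$ is then invariant under translation by the corresponding $\mathcal V_i$. So the component of $\nu$ in $\mathcal V_i$ is standard Gaussian given $(\gamma^i,\Pi_i\nu)$. By Lemma 1 and convexity,
$$D(f)=i^{-1}\,\mathbb E\dim\mathcal V_i\ge\kappa(\rho(f)).$$
The same argument now gives $D\ge\kappa(\rho)$. ∎

## Appendix C. Proof of Theorem 2

We use the following standard law of large numbers.

**(LLN)** Suppose the $Z_t$ are centered and uniformly bounded, and $\sup_t\sum_{t'}|\operatorname{Cov}(Z_t,Z_{t'})|<\infty$. Then their averages tend to zero almost surely.

It follows from Chebyshev's inequality along the squares. We also use $|\operatorname{Cov}(e^{\iota X},e^{\iota Y})|\le|\operatorname{Cov}(X,Y)|$ for jointly Gaussian $X,Y$.

**Step 0: False alarms and rate.** For the two-sided attack-free process, the ergodic theorem gives convergence of the empirical laws to $Q_0$. On $k\ge1$, the watermark values at times $k\le0$ only add an independent, exponentially decaying sequence to $\nu$ in $s$. Adding the same sequence to $r$ does not change the limit. Such a translation of $\nu$ preserves null sets, by the Cameron–Martin theorem.

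So the left side of (4) tends to zero almost surely in the actual attack-free system, and the formula for the rate follows by bounded convergence. Any sequence that tends to zero almost surely is eventually below some deterministic sequence $\vartheta_i\to0$, by the Borel–Cantelli lemma. This proves Definition 1(a).

**Step 1: Limit laws under attack.** We may assume that the attack respects the packet format. Put
$$b=r-\nu=s_a-s,\qquad(T^*a)(k)=\sum_{l\ge1}T_l^Ta(k+l),\qquad\eta=\sigma^{-2}d-T^*\nu .$$
Then $\mathbb E[\eta(k)s^T(k')]=T_{k'-k}^T-T_{k'-k}^T=0$, where $T_l=0$ for $l\le0$. So the Gaussian process $\eta$ is independent of $s$. By induction on time, $\gamma$ and $b$ are functions of $s$ and the attacker's seed. Hence $\eta$ is independent of $(\gamma,b)$.

Take a sample path and a sequence of times $i\to\infty$ without alarm. Form the empirical laws as in (4), but for $(\gamma,r,d,\nu,\eta)$. They are tight, because their marginals converge. We claim that, outside one null set of paths, every limit point $Q$ has four properties.

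- **(P1)** $(\gamma,r,d)$ has law $Q_0$.
- **(P2)** $(\nu,d,\eta)$ has its stationary Gaussian law.
- **(P3)** $\eta$ is independent of $b=r-\nu$.
- **(P4)** For each $k$, $(\nu(l))_{l>k}$ is independent of $\mathcal F_k$. Here $\mathcal F_k$ is generated by all of $d$, by $\nu(l)$ and $\gamma(l)$ for $l\le k$, and by the delivered errors $b(l)\max_{l\le l'\le k}\gamma(l')$ for $l\le k$.

Property (P1) follows from (4), and (P2) from the ergodic theorem.

For (P3), take finitely supported rational $\theta,\theta'$. Apply (LLN) to the block shifts of
$$\big(e^{\iota\langle\theta,\eta\rangle}-\mathbb Ee^{\iota\langle\theta,\eta\rangle}\big)\,e^{\iota\langle\theta',b\rangle}.$$
Their covariances are summable, because $\eta$ is independent of $b$ and has exponentially decaying covariance. So the joint characteristic functions factor under $Q$.

For (P4), take $\theta$ supported after $k$. Multiply the centered variable $e^{\iota\langle\theta,\nu\rangle}$ by a complex exponential of finitely many generators of $\mathcal F_k$. By causality, the block shifts of this product are centered, and distant shifts are uncorrelated. So (LLN) applies again. Countably many such bounded continuous functions suffice, which proves the claim.

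Steps 2–4 take place under $Q$.

**Step 2: The error is a sum of parity sequences.** We have $\sigma^{-2}d-T^*r=\eta-T^*b$. By (P1) and (P2), the left side has the law of $\eta$. Comparing second moments and using (P3) gives $T^*b=0$.

Put $c_{j,t}=\langle M^-_{j,t},b\rangle$ and $Rb=b-\sum c_{j,t}N_{j,t}$. On generating functions, $R$ acts as $R(z)=I-N(z)M(z)$, and $T^*$ acts as $T(z)^T$. Since $RN=0$ and $N$ spans the kernel of $T^T$, we have $qR=XT^T$ for a polynomial matrix $X$ and a scalar polynomial $q\ne0$. Thus $qRb=0$.

For every Laurent polynomial $\varphi$, it follows that $Rb=(1-\varphi q)R(r-\nu)$. Both $r$ and $\nu$ are standard white noise. Therefore
$$\big(\mathbb E\|(Rb)(k)\|^2\big)^{1/2}\le2\,\|(1-\varphi q)R\|_{L^2},$$
with the Frobenius $L^2$ norm on the unit circle. The multiples of $q$ are dense in $L^2$, because $q\ne0$ almost everywhere. Hence $Rb=0$, that is, $b=\sum c_{j,t}N_{j,t}$.

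**Step 3: No such sequence straddles a packet.** Let $E$ be the event that a packet is sent in $[t,t+\mu_j-1]$. The coefficient $c_{j,t}$ involves only errors at times up to $t$. On $E$, these are all delivered by time $t+\mu_j-1$. So $\mathbf 1_Ec_{j,t}$ is $\mathcal F_{t+\mu_j-1}$-measurable.

By Lemma 1 and Step 2,
$$\langle M^+_{j,t},r\rangle=\langle M^+_{j,t},\nu\rangle+c_{j,t}.$$
The first term on the right is independent of $\mathcal F_{t+\mu_j-1}$, by (P4). Thus
$$\mathbb E\big[\mathbf 1_E\langle M^+_{j,t},r\rangle^2\big]=Q(E)\,\|M_j^+\|^2+\mathbb E[\mathbf 1_Ec_{j,t}^2].$$
By (P1), the left side has its attack-free value $Q(E)\|M_j^+\|^2$. So $c_{j,t}=0$ on $E$. Since $\gamma(0)=\gamma(L)=1$,
$$b|_{[1,L]}\in\mathcal V_L,\qquad\Pi_Lr=\Pi_L\nu . \tag{7}$$

**Step 4: The triggering times are honest.** Fix $1\le k<L$ and a pattern $g\in\{0,1\}^k$. Let $\tau$ be its last packet time before $k$, and put $\mathcal W=\mathcal V_\tau\oplus\mathcal P_{(\tau,L]}$. On $\{\gamma^k=g\}$ we have $\mathcal V_L\subset\mathcal W$, whatever the later packet times are.

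Let $\theta\perp\mathcal V_k$ be supported in $[1,k]$. An element of $\mathcal W$ that vanishes on $(k,L]$ belongs to $\mathcal V_k$. So on $\mathcal W$, the functional $\langle\theta,\cdot\rangle$ depends only on the restriction to $(k,L]$. Hence some $\theta'$ supported in $(k,L]$ satisfies $\theta+\theta'\perp\mathcal W$.

By (7), $\langle\theta+\theta',r\rangle=\langle\theta+\theta',\nu\rangle$ on $\{\gamma^k=g\}$. For every bounded measurable $h$, (P4) gives
$$\mathbb E\big[\mathbf 1_{\{\gamma^k=g\}}h(d)\,e^{\iota\langle\theta+\theta',r\rangle}\big]=e^{-\|\theta'\|^2/2}\,\mathbb E\big[\mathbf 1_{\{\gamma^k=g\}}h(d)\,e^{\iota\langle\theta,\nu\rangle}\big].$$
The same identity holds for the attack-free process, and the two left sides agree by (P1). By uniqueness of characteristic functions, $(\gamma^k,d,\Pi_k\nu)$ has its attack-free law.

That law is concentrated on the graph
$$\gamma(k)=f_k(\gamma^{k-1},\Pi_k\nu+\Pi_kTd).$$
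Therefore $\gamma^L=f(\nu+Td)$ almost surely under $Q$.

**Step 5: Distortion.** By Step 4, (P2) and (7), the $Q$-expectation of
$$L^{-1}\big\|\nu|_{[1,L]}-\Phi(\gamma^L,\Pi_Lr)\big\|^2$$
equals (5). This function is continuous with at most quadratic growth. The empirical second moments of $\nu$ and $r$ converge to those under $Q$, the latter by (4). So its empirical mean converges to (5) along the chosen subsequence. The unfinished block contributes $o(1)$.

Almost surely, then, every unbounded sequence of alarm-free times has a subsequence along which $\Delta_i$ tends to (5). This proves Definition 1(b). ∎

## Appendix D. Proof of Theorem 3

**The identity.** Theorem 1 gives $D^*\ge D^\circ$. Conversely, let $\rho'<\rho$ and $\epsilon>0$. Choose $f$ with $\rho(f)\le\rho'$ and $D(f)<D^\circ(\rho')+\epsilon$. Approximate its conditional mean in $L^2$ by a bounded continuous $\Phi$ whose error is still below $D^\circ(\rho')+\epsilon$.

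The map $f$ takes finitely many values, and translation is continuous in $L^1$. Hence $\mathbb P(f(\nu+Td)\ne f(\nu))\to0$ as $\sigma\to0$. For all small $\sigma$, Theorem 2 therefore gives a scheme of rate at most $\rho$ that certifies $D^\circ(\rho')+\epsilon$. Let $\epsilon\to0$ and $\rho'\uparrow\rho$.

**Part (i).** Runs of fixed length $\ell$ have rate $1/\ell$ and error $\kappa(1/\ell)$, with the estimator $\hat\nu=\Pi_Lr$. The function $\kappa$ is affine between consecutive points $1/\ell$. Concatenating two run lengths therefore achieves $\kappa(\rho)$ at every rational $\rho$, and Theorem 2 certifies this value. Continuity and Theorem 1 finish (i).

If $\rho\mu\ge1$, a fixed run length between $1/\rho$ and $\mu$ certifies zero.

**Lower bounds.** Let $p\ge1$ and $\rho(f)\le\rho$. Consider an interval $I=(\tau,\tau+\ell]\subset[1,L]$ with $\ell>\mu$. Let $E_I$ be the event that $I$ is a run, and let $\xi_I$ be the projection of $\nu$ onto $\mathcal P_I$. Put $\pi_I=\mathbb P(E_I\mid\nu-\xi_I)$.

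On $E_I$, the pair $(\gamma^L,\Pi_L\nu)$ is a function of $\nu-\xi_I$, because every later projection annihilates $\xi_I$. The same is then true of the estimate $\hat\xi_I$ of $\xi_I$.

For $\beta>0$ and any fixed $a\in\mathcal P_I$,
$$\mathbb E\,e^{-\beta\|\xi_I-a\|^2/2}\le(1+\beta)^{-\dim\mathcal P_I/2}.$$
Jensen's inequality, conditionally on $E_I$ and $\nu-\xi_I$, gives
$$\beta\,\mathbb E\big[\mathbf 1_{E_I}\|\xi_I-\hat\xi_I\|^2\big]\ge\mathbb E\big[\pi_I\dim\mathcal P_I\,\ln(1+\beta)-2\pi_I\ln(1/\pi_I)\big].$$

Fix $\alpha\in(0,1)$, and use $\pi\ln(1/\pi)\le\pi\ln(1/q)+q\mathbf 1\{\pi>0\}$ with $q=\alpha^{\ell-\mu}$. Note that $\pi_I=0$ unless a run starts at $\tau+1$. The parity spaces of different runs are orthogonal, so summing over $I$ gives
$$\beta D(f)\ge V\ln(1+\beta)-2W\ln\frac1\alpha-\frac{2\rho\alpha}{1-\alpha}, \tag{8}$$
where
$$V=\frac1L\,\mathbb E\dim\mathcal V_L,\qquad W=\frac1L\,\mathbb E\sum_{\text{runs }I}(|I|-\mu)_+ .$$
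We have $1-\rho\mu\le W\le1$. By Lemma 1, $V\ge mW$ and $V\ge\kappa(\rho)$.

Suppose $\varepsilon=1-\rho\mu>0$. Take $\alpha=\varepsilon/2$ and $(1+\beta)^m=e^3/\alpha^2$. Then (8) gives $\beta D(f)\ge3W-2\varepsilon\ge\varepsilon$. Also
$$\beta\le(4e^3/\varepsilon^2)^{1/m}\le81\,\varepsilon^{-2/m}.$$
This proves the lower bound in (6). The argument includes $\mu=0$, so the equivalence in (ii) follows.

Next use $V\ge\kappa(\rho)$ and $W\le1$ in (8). Let $\rho\to0$, then $\alpha\to1$, then $\beta\to0$. We obtain $\liminf_{\rho\to0}D^*(\rho)\ge p$. Since $D^*\le\kappa\le p$, part (ii) is proved.

**Upper bound in (6).** Let the columns of a matrix $O$ be an orthonormal basis of the $m$-dimensional space $\mathcal P_{[1,\mu+1]}$. Let $O'$ be its restriction to the first $\mu$ samples. It has full column rank, because no nonzero parity sequence is supported at a single time when $\mu\ge1$.

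At the $\mu$-th sample of each run, compute
$$Y=(O'^TO')^{-1}O'^T\nu',$$
where $\nu'$ consists of those $\mu$ samples. Transmit if $\|Y\|>a$. Otherwise wait one step and then transmit. This rule is auditable, since a run of length $\mu$ contains no nonzero parity sequence.

Short runs have zero error. On a long run, $Y$ is the coordinate vector of the parity component plus a known linear function of the orthogonal component. Since $\|Y\|\le a$, the parity component can be estimated with squared error at most $a^2$.

Let $q=\mathbb P(\|Y\|\le a)$. Truncate the rule at horizon $L$ and let $L\to\infty$. By the renewal law of large numbers, the rate tends to $\rho=1/(\mu+q)$, so that $\varepsilon=q/(\mu+q)$. With Lemma 2,
$$D^\circ(\rho)\le\frac{qa^2}{\mu+q}=\varepsilon a^2 .$$
The vector $Y$ is a nondegenerate Gaussian in $\mathbb R^m$. So $q$ is continuous in $a$, and $q\ge c_0a^m$ for $a\le1$ and some $c_0>0$. Hence $a^2\le((\mu+1)\varepsilon/c_0)^{2/m}$. This proves the bound for all small $\varepsilon$. For the remaining values, use $D^*\le p$ and enlarge $c$. ∎

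## Appendix E. Proof of Theorem 4

**Part (i).** The controller builds a noisy substitute sensor from its watermark, which it draws in advance.

Fix $\epsilon\in(0,1]$. Since $p=0$, the symbol of $T^*$ has full column rank almost everywhere on the unit circle. Its left multiples by Laurent polynomial matrices are therefore dense in $L^2$. The filter $H^{-1}$ is stable, and $s$ is asymptotically stationary with bounded spectral density. So there is a two-sided finite impulse response filter $X$ such that
$$e=(XT^*-H^{-1})s$$
has asymptotic power below $\epsilon$ almost surely.

With $\eta$ from Appendix C, we have $\sigma^{-2}d+T^*Td=\eta+T^*s$. Also $y=Gu_c+H^{-1}s$. Apart from finitely many initial samples, the controller can thus compute
$$\tilde y=Gu_c+X(\sigma^{-2}d+T^*Td)=y+e+n,\qquad n=X\eta .$$
The process $n$ is stationary and Gaussian, with exponentially decaying covariance. It is independent of $s$ and the attacker's seed. Let $\Gamma$ be the covariance of $n(k)$.

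Put $h(a)=(\delta-\|a\|^2)_+$. The summand of $\mathcal A(i)$ equals
$$\|a\|^2+(1-\gamma)(h(a)-\delta),\qquad a=\bar y_a-y .$$
By Fejér smoothing, choose $h_\epsilon$ uniformly within $\epsilon$ of $h$, with a continuous, compactly supported Fourier transform. Multiplying that transform by $\exp(\theta^T\Gamma\theta/2)$ gives a bounded function $\tilde h$ with $\mathbb E\tilde h(a-n(k))=h_\epsilon(a)$, as in [14]. Define
$$\hat{\mathcal A}_\epsilon(i)=\frac1i\sum_{k\le i}\Big[\|\bar y_a(k)-\tilde y(k)\|^2-\operatorname{tr}\Gamma+(1-\gamma(k))\big(\tilde h(\bar y_a(k)-\tilde y(k))-\delta\big)\Big].$$

Condition on $s$ and the attacker's seed. This fixes $\gamma$ and $\chi=\bar y_a-y-e$, and $\bar y_a-\tilde y=\chi-n$. Let $V_i=i^{-1}\sum_{k\le i}\|\chi(k)\|^2$. Three statements hold almost surely.

- The average of $\|n\|^2-\operatorname{tr}\Gamma$ tends to zero, by ergodicity.
- The average of $(1-\gamma)(\tilde h(\chi-n)-h_\epsilon(\chi))$ tends to zero by (LLN), since $\tilde h$ is an integral of exponentials of bounded frequency.
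- The average of $\chi^Tn$ is $o(1)\sqrt{V_i}$. Indeed it is Gaussian with variance $O(V_i/i)$, so the Borel–Cantelli lemma applies.

The average of $\|\chi+e\|^2$ is at most $\delta+\mathcal A(i)$. Replacing $\chi$ by $\chi+e$ changes a summand of $\mathcal A$ by at most $2\|\chi+e\|\|e\|+\|e\|^2$. By the Cauchy–Schwarz inequality, almost surely for all large $i$,
$$|\hat{\mathcal A}_\epsilon(i)-\mathcal A(i)|\le c\sqrt\epsilon\,(1+\mathcal A(i)), \tag{9}$$
where $c$ depends only on $\delta$.

Let test $j$ raise an alarm when $\hat{\mathcal A}_{1/j^2}(i)>c/j$. Under no attack $\mathcal A=0$, so by (9) each test raises finitely many alarms. Choose $i_j\uparrow\infty$ such that test $j$ raises a false alarm at some $i\ge i_j$ with probability at most $2^{-j}$. Run test $j$ from time $i_j$ onward.

The combined test has finitely many false alarms almost surely. Under any attack and for each $j>c$, (9) gives $\mathcal A(i)\le2c/(j-c)$ at all large alarm-free times. This proves (i).

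**Part (ii).** We show that the redraw attack has positive power.

*A redraw can change the transmitted value.* Take a parity sequence $n$ supported in $[1,l]$ with $n(l)\ne0$, and put $a=H^{-1}n$. Suppose $a(k)=0$ for all $k\ge l$. Then $n(k)=-\Sigma^{-1/2}CF^{k-l}x_0$ for $k\ge l$ and some $x_0$, and this vanishes for $k>l$.

But $\det F=\det A\,\det(\mathcal E_v\Sigma^{-1})\ne0$. The Cayley–Hamilton theorem then gives $n(l)=0$, a contradiction. Hence there is an $\ell$ for which the map
$$\Lambda:\mathcal P_{(k-\ell,k]}\to\mathbb R^{n_y},\qquad\Lambda\xi=(H^{-1}\xi)(k),$$
has a norm $c_0>0$ that does not depend on $k$.

*Runs of length $\ell$ are frequent.* Under no attack,
$$y(k)-\bar y(k-1)=Z_k+v(k),\qquad Z_k=Cx(k)-\bar y(k-1).$$
The second moments of $Z_k$ are bounded, because $\|\bar y-y\|^2\le\delta$. The noise $v(k)$ is independent of $Z_k$ and of the past, and it has a positive density.

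Take a past event of probability at least $\alpha$. By Markov's inequality, $\|Z_k\|$ is bounded by a constant depending on $\alpha$ on a part of that event of probability at least $\alpha/2$. So the event is followed by either prescribed value of $\gamma(k)$ with probability at least some $c(\alpha)>0$, uniformly in $k$.

Let $B_k$ be the event that consecutive packets occur at $k-\ell$ and $k$. Iterating gives $\mathbb P(B_k)\ge c_1>0$ for $k>\ell+1$. By Theorem 1, the same holds under the redraw attack.

*The error is often large.* On $B_k$,
$$\bar y_a(k)-y(k)=\Lambda\xi'+a_0,$$
where $a_0$ is fixed before the draw at time $k$. Let $\pi$ be the Gaussian measure of $S$ for the interval $(k-\ell,k]$.

The event $B_k$ requires $\xi\in S$, so $\mathbb P(B_k,\ \pi<\pi_0)\le\pi_0$. When $\pi\ge\pi_0$, the density of $\xi'$ is at most $1/\pi_0$ times the Gaussian density. The conditional probability that $\|\Lambda\xi'+a_0\|\le t$ is then at most $t/(c_0\pi_0)$. With $\pi_0=c_1/4$ and $t=c_0c_1^2/16$, we obtain
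$$\mathbb P\big(\gamma(k)=1,\ \|\bar y_a(k)-y(k)\|>t\big)\ge c_1/2 .$$

Apply the reverse Fatou lemma to the fraction of such times. It shows that $\limsup_i\mathcal A(i)>0$ with positive probability. By Theorem 1, any test satisfying Definition 1(a) raises only finitely many alarms under this attack. It therefore violates Definition 1(b). ∎

## References

[1] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Proc. Allerton Conf.*, 2009.

[2] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017. arXiv:1606.08741.

[3] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Dynamic watermarking for general LTI systems," arXiv:1703.07760, 2017.

[4] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," arXiv:1909.00014, 2019.

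[5] S. Weerakkody, O. Ozel, and B. Sinopoli, "A Bernoulli-Gaussian physical watermark for detecting integrity attacks in control systems," arXiv:1710.01105, 2017.

[6] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[7] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] D. Du, C. Zhang, X. Li, M. Fei, and H. Zhou, "Attack detection for networked control systems using event-triggered dynamic watermarking," arXiv:2205.00625, 2022.

[9] X. Cao, L. Zhao, Y. Xia, and H. Yang, "Event-triggered secure fusion estimation with watermarking against linear man-in-the-middle attacks in multirate multisensor systems," IEEE, 2025.

[10] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

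[11] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[12] E. Frisk and M. Nyberg, "A minimal polynomial basis solution to residual generation for fault diagnosis in linear systems," *Automatica*, vol. 37, 2001.

[13] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 6, 1984.

[14] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.

[15] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017. arXiv:1704.00748.
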